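# Inference for Heterogeneous Restricted Mean Survival Time Using Random Forests With Shared Cox Fits

Claude

*Autonomous unpublished manuscript*

Random forest confidence intervals for the heterogeneous restricted mean survival time (hRMST) rely on honesty: the data that are averaged in a leaf must not help to choose it. For this reason, Liu and Li (2021) refit their Cox censoring model inside every tree. We ask how much of the full sample the trees may be allowed to see. Suppose that $r$ Cox models with $p$ covariates are fitted once to all subjects. We disclose the fits, all outcomes, all risk scores, and all covariates except for one direction orthogonal to the fitted coefficients. The splitting rule may use this information in any measurable way. It may also be used to select the covariate profile and the horizon from polynomially many candidates. For fixed $p>r$, we prove that the forest estimate is asymptotically normal and that the half-sampling interval has nominal asymptotic coverage, even conditionally on everything disclosed. The main assumptions are a correct Cox model for censoring, a Lipschitz hRMST, a covariate density given the outcome that is bounded above and below, and conditions on the leaves, the subsample size and the number of trees. For $p\le r$ the risk scores reveal the covariates, and we construct a rule whose intervals undercover.

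**Keywords:** honesty, inverse probability of censoring weighting, local limit theorem, regression forest, selective inference

## 1. INTRODUCTION

Clinical studies with a censored survival time $T$ often report its mean up to a horizon $L$. For a patient with covariates $x$, this is the hRMST
$$\mu^L(x)=E(T\wedge L\mid X=x).$$
Tian et al. (2014) and Wang and Schaubel (2018) model it through a link function. Liu and Li (2021) avoid the link function by solving a local estimating equation, with random forest weights and inverse probability of censoring weights (IPCW) from a Cox model.

Their procedure contains two sets of censoring weights. The final estimating equation uses a fit to all subjects, whereas each tree is grown with a separate fit to its own splitting subsample. The purpose is to retain honesty, on which the normal approximations of Wager and Athey (2018) and Athey et al. (2019) depend. The concern is a real one. A full-sample Cox fit records every censoring time, and its risk scores identify individual subjects. A splitting rule is also discontinuous, so a small change in the weights need not produce a small change in the tree. It is natural to ask whether the fit can nevertheless be shared among the trees, and what else can be shared with it.

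There are two established ways to accommodate an estimated nuisance function. The first is sample splitting or cross-fitting, which underlies forest inference in Oprescu et al. (2019), Cui et al. (2023) and Sandqvist (2024). The second is to assume that the statistic depends regularly on the estimate, through continuity in mean (Randles, 1982) or leave-one-out stability (Chen et al., 2022). Neither applies to an unrestricted splitting rule that is given a full-sample fit. Steingrimsson et al. (2019) grow forests from full-sample nuisance estimates, but their aim is prediction. Ritzwoller and Syrgkanis (2024) obtain simultaneous intervals for honest subsampled kernels, which protect against selection of the test point by being wider.

In this paper we show that, under the conditions of section 3, honesty need only be enforced for one number per subject. We hide a single covariate direction, orthogonal to the fitted Cox coefficients, and disclose everything else. The pointwise interval then remains valid, without widening, when the splits, the test point and the horizon are chosen from the disclosed data. With $r$ shared fits, this works when $p>r$ and fails when $p\le r$. We know of no earlier central limit theorem for forests that allows an arbitrary splitting rule to see every outcome.

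The hidden direction is itself estimated from the data, so the hidden coordinates are not conditionally independent. Our main step is to find their exact conditional law. It is a product law, conditioned on $r$ linear equations and tilted by the determinant of the Cox information. We then show that the conditioning and the tilt have a vanishing effect near the test point.

Several ingredients have precedents. Exact densities of estimators were studied by Skovgaard (1990), and the near-independence of a few coordinates given a sum by Diaconis and Freedman (1988). Approximating leaves by a small family of boxes follows Wager and Walther (2015), and our variance bound uses the hyperbolic neighborhoods of Lin and Jeon (2006). Selecting with one part of each observation and inferring with the rest is the principle of data fission (Leiner et al., 2025). Here no noise is added and the division is determined by the fit.

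Section 2 defines the procedure and section 3 states the results. Section 4 applies them to the trees of Liu and Li, and section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2. RANDOM FOREST WITH SHARED COX FITS

Let $X\in[0,1]^p$, and let the censoring time $C$ be independent of $T$ given $X$. Follow-up ends at a fixed time $\tau$, and $Z=T\wedge C\wedge\tau$. Set $D=0$ if $Z=\tau$ and $D=1$ if the subject is censored before $\tau$. Otherwise $D\in\{2,3,\dots\}$ is the cause of death, with $D=2$ if causes are not recorded. Write $Y=(Z,D)$. We observe i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$, and take $n$ even for convenience.

For $L\le\tau$, put
$$Z_i^L=Z_i\wedge L,\qquad \delta_i^L=1\{Z_i\ge L\text{ or }D_i\ne1\},\qquad w_i=\frac{\delta_i^L}{1-G(Z_i^L\mid X_i)},$$
where $G(t\mid x)=P(C<t\mid X=x)$.

### 2.1. The Shared Data

For exits of type $a$, the Cox score and the Breslow estimator at a coefficient $b_a$ are
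$$\Gamma_a=\sum_{i:D_i=a}\Big\{X_i-\frac{\sum_{j:Z_j\ge Z_i}X_je^{b_a'X_j}}{\sum_{j:Z_j\ge Z_i}e^{b_a'X_j}}\Big\},\qquad 
\hat\Lambda_a(t)=\sum_{i:D_i=a,\,Z_i\le t}\frac1{\sum_{j:Z_j\ge Z_i}e^{b_a'X_j}}.$$
Let $\hat\beta_a$ be the root of $\Gamma_a$, or zero if there is no unique root. The censoring fit gives $1-\hat G(t\mid x)=\exp\{-\hat\Lambda_1(t-)e^{\hat\beta_1'x}\}$, and hence estimated weights $\hat w_i$.

We share the fits $\hat\beta=(\hat\beta_1,\dots,\hat\beta_r)$, where $r\ge0$. Thus $r=1$ shares the censoring model, and $r=2$ also shares a model for death. The models for $a\ge2$ may be misspecified.

If $p>r$, choose a unit vector $v=v(\hat\beta)$ orthogonal to $\hat\beta_1,\dots,\hat\beta_r$ by any Borel rule. Decompose
$$X_i=X_i^\circ+U_iv,\qquad U_i=v'X_i .$$
The *shared data* are
$$\mathcal S=\big(\hat\beta,\ (Y_i,X_i^\circ)_{i\le n}\big).\tag{1}$$
They determine the risk scores $\hat\beta_a'X_i$, the Breslow curves and the martingale residuals of all $r$ fits. If $p\le r$, we define $\mathcal S$ by (1) with $X_i^\circ$ the projection of $X_i$ on the span of the $\hat\beta_a$. In that case only the fits, outcomes and risk scores are shared.

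### 2.2. Forest-Based Local Estimating Equation

**Algorithm 1: Forest with shared data**

1. Form $\mathcal S$, and choose $(x,L)$ as a function of $\mathcal S$.
2. Draw $B_1$ independent half-samples $\mathcal H_g\subset\{1,\dots,n\}$.
3. From each $\mathcal H_g$, grow $B_2$ trees independently. For each tree, draw disjoint subsets $J$ and $I$ of size $s$ and a random seed $\Theta$. The leaf containing $x$ is an axis-parallel box $A=A(\mathcal S,J,(X_i)_{i\in J},\Theta)$, given by any measurable rule.
4. For tree $(g,j)$, let $\Psi_{gj}(m)$ and $W_{gj}$ be the averages of $\hat w_i(Z_i^L-m)$ and $\hat w_i$ over $\{i\in I:X_i\in A\}$. Both are zero if this set is empty.
5. Let $\hat\mu^L(x)$ be the solution $m$ of $\sum_{g,j}\Psi_{gj}(m)=0$.

Steps 2, 4 and 5 are those of Liu and Li. The change is that $\mathcal S$ is available in steps 1 and 3. We write $B=B_1B_2$, and a bar denotes an average over trees. Then
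$$\hat\mu^L(x)-m=\bar\Psi(m)/\bar W\quad\text{for every }m.\tag{2}$$

## 3. ASYMPTOTIC DISTRIBUTION OF $\hat\mu^L(x)$

### 3.1. Asymptotic Normality

The numbers $p$, $r$, $k$, $\zeta>0$ and $c_0>0$ are fixed.

**Assumption 1.** The pair $(x,L)$ is chosen from a deterministic set of at most $n^{1/c_0}$ candidates, each with $x\in[c_0,1-c_0]^p$ and $0<L\le\tau$. For each candidate $L$, the function $\mu^L$ is $c_0^{-1}$-Lipschitz and $\mathrm{Var}(T\wedge L\mid X)\ge c_0$.

**Assumption 2.** For every $y$, the density $f(\cdot\mid y)$ of $X$ given $Y=y$ lies between $c_0$ and $c_0^{-1}$ on $[0,1]^p$.

**Assumption 3.** The censoring hazard is $\lambda_0(t)\exp(\beta_C'X)$, with $\int_0^\tau\lambda_0<\infty$. Also $P(Z=0)=0$, $P(Z=\tau)>0$, and $P(Z\le t,D=a)>0$ for all $t>0$ and $1\le a\le\max(r,1)$.

Assumption 2 says that an outcome alone cannot locate a subject in covariate space. Given Assumption 3, it holds for some $c_0$ if the density of $X$ is bounded above and below and each death hazard is an integrable function of time multiplied by a function of $(t,x)$ that is bounded above and away from zero. It requires no smoothness.

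**Assumption 4.** The leaf $A$ contains between $1$ and $k$ subjects of $J$, and $E\,\mathrm{diam}(A)=O(s^{-\zeta})$.

**Assumption 5.** We have $s=\lfloor n^\gamma\rfloor$ with $(1+2\zeta)^{-1}<\gamma<1$. Moreover $B_1\to\infty$, $B_2\ge2$ and $B_2\sqrt{B_1}\ge n^{1-\gamma+c_0}$.

**Theorem 1.** *Let $p>r$ and let Assumptions 1–5 hold. There is an $\mathcal S$-measurable $\sigma_n$ such that*
$$\sup_z\Big|P\Big(\frac{\hat\mu^L(x)-\mu^L(x)}{\sigma_n}\le z\ \Big|\ \mathcal S\Big)-\Phi(z)\Big|\to_p0 .$$
*With probability tending to one, $\sigma_n^2$ is within a fixed power of $\log n$ of $s/n$.*

The target is the hRMST at the selected $x$ and $L$. The order of $\sigma_n$ is the same, up to logarithms, as for a fully honest forest.

### 3.2. Estimation of the Variance

We use the half-sampling formula of Sexton and Laake (2009) and Athey et al. (2019). For any array $\Psi_{gj}$ with group means $\bar\Psi_g$, let
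$$\mathcal V(\Psi)=\frac1{B_1-1}\sum_g(\bar\Psi_g-\bar\Psi)^2-\frac1{(B_2-1)B}\sum_{g,j}(\Psi_{gj}-\bar\Psi_g)^2,\tag{3}$$
and put $\hat\sigma_n^2=\mathcal V\{\Psi(\hat\mu^L(x))\}_+/\bar W^2$. Liu and Li take the denominator to be one. We keep it because a leaf may contain no subject of $I$.

**Theorem 2.** *Under the conditions of Theorem 1, $\hat\sigma_n/\sigma_n\to_p1$, and for $0<\alpha<1$,*
$$P\big(|\hat\mu^L(x)-\mu^L(x)|\le z_{1-\alpha/2}\,\hat\sigma_n\ \big|\ \mathcal S\big)\to_p1-\alpha .$$

### 3.3. The Number of Covariates

The condition $p>r$ cannot be removed.

**Theorem 3.** *Let $1\le p\le r$. Let Assumptions 1–3 hold for $m\ge1$ fixed, distinct candidates $(x^{(1)},L),\dots,(x^{(m)},L)$. There is $\zeta>0$ with the following property. Whenever Assumption 5 holds, there are a selection rule and a splitting rule satisfying Assumption 4 for which the coverage of the interval in Theorem 2 tends to $(1-\alpha)^{2m}$. The rules may depend on the law of the data.*

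In particular, coverage can fail when $m=1$ and the test point is prespecified.

## 4. APPLICATION TO BALANCED SURVIVAL TREES

Assumption 4 follows from conditions of the kind imposed by Liu and Li, however the shared data enter the splitting criterion. Let $c_f$ be the ratio of the infimum to the supremum of the density of $X$.

**Proposition 1.** *Let Assumption 2 hold. Suppose that:*

1. *a node is split exactly when it has more than $k$ subjects of $J$;*
2. *each child receives at least a fraction $\omega\in(0,1/2]$ of them;*
3. *given the data, $J$ and the earlier cuts, each coordinate is cut with probability at least $\pi>0$.*

*Then Assumption 4 holds for every*
$$\zeta<\zeta_0=\frac{\log\{1/(1-\pi\omega c_f)\}}{\log(1/\omega)}.$$

For a uniform design, $2\log\{1/(1-\pi\omega)\}>2\pi\omega\ge\pi\log\{1/(1-\omega)\}$. Assumption 5 therefore admits every subsample exponent above the threshold $\beta_{\min}$ of Liu and Li.

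Under our assumptions, three consequences follow.

- If $p\ge2$, the $B$ within-tree censoring fits can be replaced by the single fit that the final estimating equation already uses.
- If $p\ge3$, the splits may also use a full-sample Cox model for death, for example through the doubly robust pseudo-outcomes of Steingrimsson et al. (2019).
- An analyst may inspect Kaplan–Meier curves and martingale residuals, or run any learning algorithm on $(X_i^\circ,Y_i)_{i\le n}$, before choosing the splitting rule, the profile and the horizon. The interval needs no adjustment for these choices.

## 5. DISCUSSION

The reason for these results is geometric. Given the shared data, each subject is known to lie on a particular line. Among the subjects whose lines meet a small leaf, only a vanishing fraction lie in it. A rule can therefore find a line with unusual outcomes, but it cannot tell which of those outcomes will be averaged. The Cox score equations add only $r$ linear constraints, and the many subjects whose lines miss the leaf absorb them.

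The results are asymptotic, with $p$ fixed and continuous covariates, and we report no numerical experiments. Assumption 2 is not made by Liu and Li. The estimated covariance matrix of $\hat\beta$ is not part of $\mathcal S$, and covariate screening by univariate Cox fits is not covered. Theorem 3 uses the individual risk scores. It leaves open whether the coefficients and baseline hazards alone can be shared when $p\le r$.

## SUPPLEMENTARY MATERIAL

### S1. Conventions

Write $\ell=\log n$ and $\rho=\sqrt{s/n}$. From now on $c$ and $C$ are positive constants that may change from line to line, so that $n^{-c}$ absorbs powers of $\ell$. An event is *overwhelming* if its complement has probability smaller than every power of $1/n$. We write $P(A)$ for $P(X\in A)$.

Let $e_i=w_i\{Z_i^L-\mu^L(X_i)\}$. For each candidate $L$, both $w$ and $e$ are uniformly bounded, and
$$E(w\mid X)=1,\qquad E(e\mid X)=0,\qquad E(e^2\mid X)\ge c .$$

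We use Bernstein's inequality and the following published results.

- **Cox asymptotics** (Andersen and Gill, 1982). For a correct Cox model with bounded covariates, $P(Z=\tau)>0$ and nonsingular information, the coefficient and the Breslow curve are uniformly $\sqrt n$-consistent. Hence $\max_{i,L}|\hat w_i-w_i|=O_p(n^{-1/2})$. We work on the event that this maximum is at most one.
- **Bounded differences** (McDiarmid, 1989). If each of $n$ independent arguments changes $F$ by at most $C/n$, then $P(|F-EF|>t)\le2e^{-cnt^2}$.
- **Sampling without replacement** (Hoeffding, 1963, Theorem 4). A convex function of a sample sum has no larger expectation without replacement than with replacement.

We also need Hoeffding's bound for U-statistics, without identical distributions. Let $F$ be the average, over all $s$-subsets $J$, of $[0,1]$-valued functions $F_J$ of independent variables indexed by $J$. Then
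$$P(|F-EF|>t)\le2\exp(-2\lfloor n/s\rfloor t^2).\tag{S1}$$
Indeed, $F-EF$ is an average over permutations of means of $\lfloor n/s\rfloor$ independent centered terms. Jensen's inequality for the moment generating function gives (S1).

### S2. The Law of the Hidden Coordinates

Let $r\ge1$. Write $b=(b_1,\dots,b_r)$, $\Gamma=(\Gamma_1,\dots,\Gamma_r)$ and $\Omega_a=-n^{-1}\partial\Gamma_a/\partial b_a$. Call the subjects with $Z=\tau$ *survivors*.

By Assumptions 2 and 3, the following hold with probability tending to one.

- There are at least $cn$ survivors and at least $cn$ exits of each type $a\le r$.
- The covariates of the survivors have covariance at least $cI$.
- The mean covariate of each type lies in $[c_1,1-c_1]^p$ for a constant $c_1>0$.
- At least $cn$ survivors lie within sup-distance $c_1/2$ of each corner of the cube.

Every risk set contains the survivors, so $\Omega_a\ge cI$ on bounded sets of $b$. The last two properties show that the log partial likelihood at $b_a$, minus its value at zero, is at most $\#\{i:D_i=a\}\,(C-c_1\|b_a\|_1/2)$. Thus, with probability tending to one, $\hat\beta$ lies in a fixed open ball $\mathcal B$ and $\Omega_a\ge cI$ at $\hat\beta$.

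Let $\Pi$ consist of the first subject to exit with each type $1,\dots,r$. Their exit times tend to zero in probability. Hence, for some $\varepsilon_n\to0$, at most $\varepsilon_nn$ subjects exit up to the last of these times, with probability tending to one. Let $\mathcal Y_n$ be the set of outcome vectors $\mathbf Y$ with this property and with at least $cn$ survivors.

For $\mathbf Y\in\mathcal Y_n$, $b\in\mathcal B$ and covariates of norm at most $\sqrt p$, every risk-set sum of $e^{b_a'X_j}$ is of order $n$. This gives three facts.

**(F1)** $\Gamma_a=\sum_iM_{ia}X_i$, where $M_{ia}=1\{D_i=a\}-e^{b_a'X_i}\hat\Lambda_a(Z_i)$. The vectors $M_i\in\mathbb R^r$ are bounded and depend on the covariates only through the risk scores.

**(F2)** Changing one $X_i$ changes each $\Omega_a$, and each $M_j$ with $j\ne i$, by $O(1/n)$.

**(F3)** $\partial\Gamma/\partial X_\Pi=I+O(\varepsilon_n)$. Indeed, a member of $\Pi$ enters at most $\varepsilon_nn$ risk-set averages, each with derivative $O(1/n)$. Consequently $X_\Pi\mapsto\Gamma$ is injective for large $n$.

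**Lemma 1.** *Given $\mathbf Y\in\mathcal Y_n$, the pair $(\hat\beta,X_{-\Pi})$ has, on $\{\hat\beta\in\mathcal B\}$, the density*
$$n^{pr}\Delta\prod_{i=1}^nf(X_i\mid Y_i),\qquad \Delta=\frac{\prod_a\det\Omega_a}{|\det\partial\Gamma/\partial X_\Pi|}\le C.\tag{S2}$$
*Here $X_\Pi$ is the solution of $\Gamma=0$, and the density is zero if there is no solution with each member in the cube.*

*Proof.* Fix $X_{-\Pi}$ such that the survivors' covariates affinely span $\mathbb R^p$, as they do almost surely. Each $\Omega_a$ is then positive definite, so a given $X_\Pi$ has at most one root $b$. By (F3), a given $b$ comes from at most one $X_\Pi$. The implicit function theorem makes this correspondence a diffeomorphism, with $|\det dX_\Pi/db|=n^{pr}\Delta$. Change variables. ∎

**Lemma 2.** *Let $F_j(b)$ be polynomially many jointly measurable functions of $b$ and the data. Suppose that, on $\mathcal Y_n$, changing $X_\Pi$ changes $F_j(b)$ by at most $t_j$. Suppose also that*
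$$P\big(|F_j(b)|>t_j,\ \mathbf Y\in\mathcal Y_n\big)\le Ce^{-c\ell^2}\quad\text{for each fixed }b\in\mathcal B.$$
*Then $|F_j(\hat\beta)|\le2t_j$ for all $j$, with probability tending to one.*

*Proof.* Keep $\hat\beta$, but redraw $X_\Pi$ independently from its law given $\mathbf Y$. By (S2), on $\mathcal B$ and $\mathcal Y_n$ the pair consisting of $\hat\beta$ and the modified data has density at most $Cn^{pr}$ with respect to the product of Lebesgue measure and the law of the data. A union bound gives $|F_j(\hat\beta)|\le t_j$ for the modified data. Restoring $X_\Pi$ costs at most $t_j$. ∎

Now let $p>r$. For a *fixed* $b$, decompose the covariates along $v(b)$. Given all the $(Y_i,X_i^\circ)$, the $U_i$ are then independent, with laws $Q_i$ having densities
$$q_i(u)\propto f(X_i^\circ+uv\mid Y_i).$$
We use the same formula to define $Q=\bigotimes_iQ_i$ at $b=\hat\beta$, and write $QF$ for $\int F\,dQ$. At $b=\hat\beta$, the measure $Q$ is no longer the conditional law of $U$. The next lemma shows how far it can be used in place of that law.

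**Lemma 3.** *The following hold uniformly over a set of values of $\mathcal S$ whose probability tends to one. The sets and functions may depend on $\mathcal S$.*

*(a) If $|\mathcal N|\le n^{1-c}$, the total variation distance between the law of $U_{\mathcal N}$ given $\mathcal S$ and $Q_{\mathcal N}$ tends to zero.*

*(b) Let $F_j(u)$ be polynomially many functions. Suppose that changing any $r$ coordinates changes $F_j$ by at most $t_j$, and that $Q(|F_j-QF_j|>t_j)\le\exp(-n^c)$. Then $|F_j(U)-QF_j|\le2t_j$ for all $j$, with conditional probability tending to one.*

*Proof.* **Step 1: the exact law.** By (F1), the $M_i$ are functions of $\mathcal S$, and
$$\Gamma_a(b;X)=\Gamma_a(b;X^\circ)+v\sum_iM_{ia}U_i .$$
The first term is orthogonal to $v$. So $\Gamma=0$ is equivalent to the two conditions
$$\Gamma(b;X^\circ)=0\qquad\text{and}\qquad S:=\sum_iM_iU_i=0 .$$
By (F3), the first determines $X^\circ_\Pi$ from $(b,\mathbf Y,X^\circ_{-\Pi})$. The second determines $U_\Pi$ linearly from $U_{-\Pi}$, because the matrix with columns $M_i$, $i\in\Pi$, is $I+O(\varepsilon_n)$.

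For each $b$, the map $X_i\mapsto(X_i^\circ,U_i)$ preserves Lebesgue measure. It follows from (S2) that
$$P(U\in du\mid\mathcal S)\ \propto\ \Delta(u)\,Q^0(du),\tag{S3}$$
where $Q^0$ is the probability measure on the subspace $\{S=0\}$ with density proportional to $\prod_iq_i(u_i)$.

**Step 2: good values of $\mathcal S$.** Apply Lemma 2 to the entries of $S-QS$ with $t=\ell\sqrt n$, and to those of $\Omega_a-Q\Omega_a$ with $t=n^{-1/4}$. For fixed $b$, the tail bounds follow from bounded differences under $Q$. The required insensitivity to $X_\Pi$ follows from (F2). At $\hat\beta$ we have $S=0$ and $\Omega_a\ge cI$. Hence, with probability tending to one,
$$|QS|\le C\ell\sqrt n,\qquad Q\Omega_a\ge cI.\tag{S4}$$

Choose a constant $t_0>0$ so small that, with probability tending to one, every subject with $Z_i\le t_0$ and $D_i=a\le r$ has $M_i$ within $1/(2r)$ of the $a$th unit vector. For each $a$, at least $cn$ such subjects lie in $[1/4,3/4]^p$, again with probability tending to one. Their lines $X_i^\circ+\mathbb Rv$ meet the cube in a segment of length at least $1/2$. This last property is determined by $\mathcal S$, and it implies $q_i\le C$.

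We can therefore form, from $\mathcal S$, at least $cn$ disjoint *blocks*, each with one such subject of every type. Under $Q$, each block contributes to $S$ a bounded random vector in $\mathbb R^r$ with density at most $C$. The remaining steps fix a value of $\mathcal S$ with these properties.

**Step 3: conditioning on $S=0$.** Let $\kappa(\theta)=\log Qe^{\theta'S}$. Because of the blocks, its Hessian lies between $cnI$ and $CnI$ for $|\theta|\le1$. By (S4), it has a minimizer $\theta$ with $|\theta|\le C\ell/\sqrt n$, and convexity gives $\kappa(\theta)\ge-C\ell^2$.

Let $\tilde Q=e^{\theta'S-\kappa(\theta)}Q$. This is a product measure under which $S$ has mean zero and the blocks still have bounded densities. Conditioning it on $S=0$ gives the same $Q^0$.

Under $\tilde Q$, the characteristic function $\chi$ of a block satisfies
$$|\chi(t)|\le\exp\{-c\min(|t|^2,1)\},\qquad\int|\chi|^2\le C.$$
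The second bound is Plancherel's identity. For the first, write $1-|\chi(t)|^2=E\{1-\cos t'(\xi-\xi')\}$ with independent copies $\xi,\xi'$ of the block. Their bounded support and density keep $t'(\xi-\xi')$ at distance at least $c\min(|t|,1)$ from $2\pi\mathbb Z$ with probability at least $1/2$.

Fourier inversion, the central limit theorem and dominated convergence now give a local limit theorem. The continuous density $\tilde g$ of $S$ differs from the normal density with the same mean and covariance by $o(n^{-r/2})$, uniformly. The same holds for the density $\tilde g_{\mathcal N}$ of $S-S_{\mathcal N}$, where $S_{\mathcal N}=\sum_{i\in\mathcal N}M_iU_i$, since at least $cn$ blocks avoid $\mathcal N$. In particular, $\tilde g(0)\ge cn^{-r/2}$.

The density of $Q^0_{\mathcal N}$ with respect to $\tilde Q_{\mathcal N}$ is $\tilde g_{\mathcal N}(-S_{\mathcal N})/\tilde g(0)$. Since $S_{\mathcal N}$ has covariance $o(n)$, this ratio tends to one in probability. It integrates to one, so the total variation distance tends to zero. Moreover, the Kullback–Leibler divergence between $\tilde Q_{\mathcal N}$ and $Q_{\mathcal N}$ is at most $C|\mathcal N||\theta|^2\to0$. This proves (a) for $Q^0$.

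Under $Q$, the density of $S$ at zero is $e^{\kappa(\theta)}\tilde g(0)\ge e^{-C\ell^2}$. Thus, under $Q^0$, the coordinates outside one block have density at most $e^{C\ell^2}$ with respect to $Q$. Redraw that block from $Q$, apply the tail bounds in (b), and restore the block. This proves (b) for $Q^0$.

**Step 4: removing the determinant.** Apply (b) for $Q^0$ to the entries of $\Omega_a$, with $t=n^{-1/4}$. Together with (F3) and (S4), this gives
$$\Delta=\{1+o(1)\}\prod_a\det(Q\Omega_a)$$
with $Q^0$-probability tending to one. The product is bounded below, and $\Delta\le C$. So the law (S3) is within $o(1)$ of $Q^0$ in total variation. ∎

When $r=0$, the conditional law of $U$ is exactly $Q$. Lemma 3 then holds for every $\mathcal N$, and Lemma 2 is a union bound.

### S3. Linearization of the Forest

Let $P_*$ and $E_*$ refer to the draw of $(\mathcal H,J,I,\Theta)$ given the data. A *tree statistic* is a function of the data and $(J,I,\Theta)$.

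**Lemma 4.** *Every bounded tree statistic $F$ satisfies $\mathrm{Var}_*\{E_*(F\mid\mathcal H)\}\le C\rho^2\,\mathrm{Var}_*F$.*

*Proof.* Center $F$. Draw $d=\lfloor n/(8s)\rfloor$ independent strings of $4s$ indices, uniformly with replacement. Call a string successful if it has at least $2s$ distinct entries, which has probability $p_0\ge1/2$ for large $n$. For a successful string, evaluate $F$ on its first $2s$ distinct entries with a fresh seed. Otherwise use zero.

The mean of these $d$ values has variance at most $\mathrm{Var}_*F/d$. Complete the set of drawn indices at random to a half-sample $\mathcal H$. By symmetry, the conditional expectation of the mean given $\mathcal H$ is $p_0E_*(F\mid\mathcal H)$. Apply Jensen's inequality. ∎

Put $\eta=n^{-\epsilon}$, where $\epsilon=\min\{\gamma\zeta/2,(1-\gamma)/(16p)\}$. Call a leaf *typical* if
$$\mathrm{diam}\,A\le\eta\qquad\text{and}\qquad\eta/s\le\mathrm{vol}\,A\le\ell^3/s.$$
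We round a typical leaf as follows. In coordinate $j$, let $2^{-m}$ be the least power of two that is at least the side length, and move both faces outward to the grid $x_j+\eta2^{-m}\mathbb Z$.

The resulting box $[A]$ has volume at most $(1+C\eta)\mathrm{vol}\,A$ and lies within $2\eta$ of $x$. All such boxes belong to a family $\mathcal R$, determined by $x$, of size
$$|\mathcal R|\le(C\ell/\eta^2)^p\le\ell^C\rho^{-1/4}.$$

Define $\hat\nu(R)=P_*(A\text{ is typical},\,[A]=R)$. Let $\nu$ be any nonnegative weights on $\mathcal R$, possibly random, with sum at most one and
$$\max_R|\nu(R)-\hat\nu(R)|\le2\rho^{1/2}\quad\text{with probability tending to one.}\tag{S5}$$
Set
$$\phi(R)=\frac{1-e^{-sP(R)}}{P(R)}\le s,\qquad K(u)=\sum_R\nu(R)\phi(R)1\{u\in R\},$$
$$V_n=EK(X),\qquad H_n=\frac{E\{K(X)^2e^2\}}n,\qquad\sigma_n^2=\frac{H_n}{V_n^2},\qquad T_n=\frac{\sum_iK(X_i)e_i}{n\sqrt{H_n}}.$$
The expectations are over a new observation, with $K$ and $L$ held fixed.

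**Lemma 5.** *Under Assumptions 1–5 and (S5), for any $p$ and $r$,*
$$\ell^{-C}\le V_n\le1,\qquad\ell^{-C}\rho^2\le H_n\le C\rho^2$$
*with probability tending to one. Moreover,*
$$\{\hat\mu^L(x)-\mu^L(x)\}/\sigma_n=T_n+o_p(1),\qquad\hat\sigma_n/\sigma_n\to_p1.$$

*Proof.* **Step 1: bounds for boxes.** Let $\mathcal P$ be the full sample, $\mathcal H$ or $J$, and let $N$ be its size. Apply Bernstein's inequality to boxes with vertices on a grid of mesh $1/n$, and bracket the other boxes. It is then overwhelming that
$$\Big|\sum_{i\in\mathcal P}g_i1\{X_i\in A\}-NE(g1\{X\in A\})\Big|\le C\ell\big(\sqrt{N\,\mathrm{vol}A}+\ell\big)\tag{S6}$$
for all boxes $A$, all candidates $L$ and $g\in\{1,w,e,e^2\}$. We ignore the exceptional event, since the quantities averaged below are polynomially bounded. Taking $\mathcal P=J$ shows that every leaf has volume at most $\ell^3/s$.

For $t\ge1/n$, the region
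$$\mathcal C(t)=\Big\{u\in[0,1]^p:\prod_j|u_j-x_j|\le t\Big\}$$
has volume at most $Ct\ell^{p-1}$. For $t=\eta/s$ and $t=1/(s\ell^p)$, it is overwhelming that $\mathcal C(t)$ contains at most $Cnt\ell^{p-1}$ subjects, for all candidates $x$ simultaneously. A leaf contains $x$ and a subject of $J$. So, for these two values of $t$,
$$P_*(\mathrm{vol}\,A<t)\le Cst\ell^{p-1}.\tag{S7}$$
With Assumption 4 and Markov's inequality, this gives $P_*(A\text{ is not typical})=O_p(n^{-c})$.

**Step 2: averaging over $I$.** Let $\Psi^e$ be the leaf average of the $e_i$. Put $N=n/2$, and let $m$ count the subjects of $\mathcal H\setminus J$ in $A$. By symmetry,
$$E_*(\Psi^e\mid\mathcal H,J,\Theta)=\frac qm\sum_{i\in\mathcal H\setminus J}e_i1\{X_i\in A\},\qquad q=1-\prod_{j=0}^{m-1}\Big(1-\frac s{N-s-j}\Big),$$
with value zero if $m=0$. Here $q$ is the probability that $I$ meets the leaf, so $q/m\le Cs/n$. By (S6), the displayed expectation is at most $\ell^C\rho$ in absolute value for every leaf.

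For a typical leaf with $[A]=R$, (S6) gives
$$m=NP(R)\{1+O(n^{-c})\},\qquad\text{and hence}\qquad q=(1-e^{-sP(R)})\{1+O(n^{-c})\}.$$
The set $R\setminus A$ is a union of at most $2p$ boxes, of total volume at most $C\eta\ell^3/s$. The leaf contains at most $k$ subjects of $J$. Using (S6) again,
$$E_*(\Psi^e\mid\mathcal H,J,\Theta)=\xi_{\mathcal H}(R)+O(n^{-c}\rho),\qquad\xi_{\mathcal H}(R)=\frac{\phi(R)}N\sum_{i\in\mathcal H}e_i1\{X_i\in R\},$$
and $|\xi_{\mathcal H}(R)|\le\ell^C\rho$. The same calculation for the leaf average of the $w_i$ gives $1-e^{-sP(R)}+O(n^{-c})$.

**Step 3: averaging over $J$ and $\Theta$.** Write $\Psi=\Psi(\mu^L(x))$. We claim that
$$E_*(\Psi\mid\mathcal H)=\frac2n\sum_{i\in\mathcal H}K(X_i)e_i+\mathrm{Rem},\qquad(E_*\mathrm{Rem}^2)^{1/2}=O_p(n^{-c}\rho).\tag{S8}$$
Beyond the error in Step 2, there are three contributions, which we bound in $L^2(P_*)$.

- Atypical leaves contribute at most $\ell^C\rho\,P_*(A\text{ is not typical})^{1/2}$.
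- By Lemma 4 and (S5), the frequency of $R$ given $\mathcal H$ differs from $\nu(R)$ by at most $C\rho^{1/2}$. These differences contribute at most $|\mathcal R|\ell^C\rho^{3/2}\le\ell^C\rho^{5/4}$.
- We have $|\Psi-\Psi^e|\le C\,\mathrm{diam}A+O_p(n^{-1/2})$. By Lemma 4 and Assumption 4, $E_*(\mathrm{diam}A\mid\mathcal H)$ has norm $O_p(s^{-\zeta}+\rho s^{-\zeta/2})$. This is $O_p(n^{-c}\rho)$ because $\gamma(1+2\zeta)>1$.

This proves (S8). Similarly, $E_*W=V_n+O_p(n^{-c})$.

**Step 4: the sizes of $V_n$ and $H_n$.** The upper bounds follow from $K\le s$ and $EK(X)\le1$. By (S7), with probability tending to one, at least half of the leaves are typical and have volume at least $1/(s\ell^p)$. With (S5), this gives $V_n\ge c\ell^{-p}$.

The function $K$ is supported in $\mathcal C(C\ell^3/s)$, which has probability at most $\ell^C/s$. The Cauchy–Schwarz inequality gives $EK(X)^2\ge s\ell^{-C}$, and so $H_n\ge\ell^{-C}\rho^2$.

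Let $y_i=K(X_i)e_i/n$. Applying (S6) to the boxes $R$ and $R\cap R'$ gives
$$\Big|\sum_iy_i\Big|\le\ell^C\rho,\qquad\sum_iy_i^2=H_n+O(\ell^C\rho^3).\tag{S9}$$

**Step 5: finitely many trees.** For a bounded tree statistic $F$, write
$$F_{gj}=E_*F+h_g+\varepsilon_{gj},\qquad h_g=E_*(F\mid\mathcal H_g)-E_*F,$$
and let $s_h^2$ be the sample variance of the $h_g$. Expanding (3) gives
$$\mathcal V(F)=s_h^2+\frac{2\sum_g(h_g-\bar h)\bar\varepsilon_g}{B_1-1}+\frac{\sum_g\sum_{j\ne j'}\varepsilon_{gj}\varepsilon_{gj'}}{B(B_2-1)}-\frac{\sum_{g\ne g'}\bar\varepsilon_g\bar\varepsilon_{g'}}{B_1(B_1-1)}.$$
Given the data and the half-samples, the $\varepsilon_{gj}$ are independent, centered and bounded. The last three terms are therefore $O_p(s_hB^{-1/2}+B_2^{-1}B_1^{-1/2})$. By Lemma 4 and Assumption 5,
$$\mathcal V(F)=s_h^2+O_p(n^{-c}\rho^2),\qquad s_h^2=O_p(\rho^2).\tag{S10}$$

Take $F=\Psi$. By (S8), $h_g$ equals $2\sum_{i\in\mathcal H_g}y_i-\sum_iy_i$ up to an error that is $o_p(\sqrt{H_n})$ in $L^2(P_*)$. This centered sample sum has variance
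$$\frac n{n-1}\sum_i(y_i-\bar y)^2=\{1+o_p(1)\}H_n$$
by (S9). Comparison with sampling with replacement bounds its fourth moment by $C(\sum_iy_i^2)^2$. Since $B_1\to\infty$, we obtain $s_h^2/H_n\to_p1$, and hence $\mathcal V(\Psi)/H_n\to_p1$.

Also $\mathrm{Var}_*\bar\Psi=O_p(H_n/B_1+1/B)=o_p(H_n)$. Averaging (S8) over $\mathcal H$ therefore gives
$$\bar\Psi=\sqrt{H_n}\{T_n+o_p(1)\}.$$
In the same way, $\bar W=V_n+O_p(n^{-c})$. Since $|T_n|\le\ell^C$ by (S9), equation (2) yields the stated expansion of $\hat\mu^L(x)$. It also yields $\hat\mu^L(x)-\mu^L(x)=O_p(n^{-c})$.

Finally,
$$\Psi(\hat\mu^L(x))=\Psi-\{\hat\mu^L(x)-\mu^L(x)\}W.$$
Apply (S10) to $\Psi$, $W$ and $\Psi+W$, and polarize the quadratic form $\mathcal V$. This shows that the substitution changes $\mathcal V(\Psi)$ by $O_p(n^{-c}\rho^2)=o_p(H_n)$. ∎

### S4. Proof of Theorems 1 and 2

Given $\mathcal S$, the frequency $\hat\nu(R)$ is an average over $J$ of $[0,1]$-valued functions of $(U_j)_{j\in J}$. Define
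$$\nu(R)=Q\hat\nu(R),$$
where the argument $\mathcal S$ of the splitting rule is held fixed in the integral. Then $K$ and $\sigma_n$ are $\mathcal S$-measurable.

By (S1), a deviation of $\rho^{1/2}$ has $Q$-probability at most $2e^{-c/\rho}$. Changing $r$ coordinates changes $\hat\nu(R)$ by at most $r\rho^2$. Lemma 3(b) therefore gives (S5). By Lemma 5, both theorems follow once we show that $T_n$ is asymptotically standard normal given $\mathcal S$.

Let $\mathcal N$ be the set of subjects whose lines $X_i^\circ+\mathbb Rv$ pass within $2\eta$ of $x$. Given $\mathcal S$, the statistic $T_n$ depends only on $U_{\mathcal N}$. Since $x$ is bounded away from the boundary, each of these lines meets the cube in a segment of length at least $c$. Assumption 2 then gives
$$Q_i(|X_i-x|\le2\eta)\le C\eta\quad\text{for all }i.\tag{S11}$$

For fixed $b$, a fixed candidate $(x,L)$ and boxes $R,R'\in\mathcal R$, each of the following is a bounded i.i.d. sequence in $i$.

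- The indicator of $i\in\mathcal N$ has mean at most $C\eta^{p-1}$.
- $Q_i(e1_R)$ has mean zero. By (S11), its second moment is at most $C\eta P(R)$.
- $Q_i(e^21_{R\cap R'})$ has mean $E(e^21_{R\cap R'})$ and second moment at most $CP(R)$.

Bernstein's inequality and Lemma 2 apply simultaneously to all candidates and boxes. With probability tending to one, at $b=\hat\beta$,
$$|\mathcal N|\le Cn\eta^{p-1}+C\ell\sqrt n,\qquad\Big|\sum_iQ_i(e1_R)\Big|\le\ell^C\big(\sqrt{n\eta/s}+1\big),$$
$$\Big|\sum_iQ_i(e^21_{R\cap R'})-nE(e^21_{R\cap R'})\Big|\le\ell^C\sqrt{n/s}.$$

If $r\ge1$, then $p\ge2$, so $|\mathcal N|\le n^{1-c}$. By Lemma 3(a), we may compute the conditional law of $T_n$ under $Q$. For $r=0$ this is exact.

Under $Q$, the terms $K(X_i)e_i$ are independent and bounded by $Cs$. Since $\phi\le s$ and $H_n\ge\ell^{-C}\rho^2$, the preceding bounds give
$$|QT_n|\le\ell^C(\sqrt\eta+\rho)\to0,\qquad\sum_iQ_i(K^2e^2)=n^2H_n\{1+O(\ell^C\rho)\}.$$
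By (S11) and the Cauchy–Schwarz inequality, $\{Q_i(Ke)\}^2\le C\eta\,Q_i(K^2e^2)$. The variance of $T_n$ under $Q$ thus tends to one. Each summand of $T_n$ is at most $Cs/(n\sqrt{H_n})\le\ell^C\rho\to0$ in absolute value. The Lindeberg theorem completes the proof. ∎

### S5. Proof of Proposition 1

The bound on the number of subjects in a leaf is immediate. Put
$$d=\lfloor\log(s/\ell^4)/\log(1/\omega)\rfloor.$$
At each of the first $d$ cuts on the path to $x$, both children have at least $\ell^4$ subjects of $J$. On the overwhelming event (S6), which depends only on the data and $J$, their counts are $\{1+o(1)\}s$ times their probabilities.

Fix $\omega'<\omega c_f$. For large $n$, each of these cuts therefore removes at least a fraction $\omega'$ of the side that is cut. The number of cuts in a given coordinate stochastically dominates a binomial variable with parameters $d$ and $\pi$. The expected side length on this event is thus at most $(1-\pi\omega')^d$. Summing over coordinates and taking $\omega'$ close to $\omega c_f$ proves the claim. ∎

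### S6. Proof of Theorem 3

For each candidate point, define two rules that use only the subjects of $J$ and the seed. Both cut the root in the first coordinate exactly at the candidate point. One assigns that point to the upper child, and the other assigns it to the lower child. The cut is omitted in the exponentially unlikely event that a child would be empty. Thereafter, both rules choose a coordinate uniformly and cut at the median until one subject remains.

The proof of Proposition 1, started from the child, gives Assumption 4 with some $\zeta>0$ for all $2m$ rules.

For each rule, take $\nu(R)$ to be the unconditional probability that the root cut is made and that the leaf is typical and rounds to $R$. Then (S1) gives (S5), and the kernel $K$ is deterministic. The rounding grid passes through the candidate point. Hence, for large $n$, the $2m$ kernels have supports that are disjoint up to null sets.

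The corresponding statistics $T_n$ are uncorrelated sums of i.i.d. centered terms, each bounded by $\ell^C\rho$. They converge jointly to independent standard normal variables. By Lemma 5, each studentized forest estimate equals its $T_n$ up to $o_p(1)$.

By Lemma 1, $\hat\beta$ has a density on an event whose probability tends to one. Since $r\ge p$, its components span $\mathbb R^p$ almost surely on that event, and then $\mathcal S$ determines all the data. Whenever they do span $\mathbb R^p$, select the point and the rule with the largest $|T_n|$. Otherwise select the first.

This selection is a function of $\mathcal S$ and preserves Assumption 4. Up to an event of vanishing probability, the selected interval covers exactly when all $2m$ statistics lie in $[-z_{1-\alpha/2},z_{1-\alpha/2}]$. The probability of this tends to $(1-\alpha)^{2m}$. ∎
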